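# Compressive Principal Component Pursuit Can Be Stabilized without Incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Compressive principal component pursuit (CPCP) separates a sum of structured matrices by minimizing a sum of norms. You and Wan proved that its error is linear in the noise level when the model subspaces are pairwise incoherent and a dual certificate exists. We remove both hypotheses by changing the estimator. First, for the nuclear, $\ell_1$ and group norms, smoothing the objective at the noise level gives a convex program whose error is linear, with explicit constants, under a strict certificate alone. The subspaces may intersect. Second, for all semialgebraic norms, an estimator built from $O(\log(1/\delta))$ convex programs has error $O(\delta)$ at noise level $\delta$ whenever the noiseless program recovers the signal. Counterexamples show that the estimator must be changed and that the norms cannot be arbitrary.

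**Keywords:** compressive principal component pursuit; stable recovery; decomposable norm; dual certificate; smoothing

## 1. Introduction

Many data matrices are sums of a few simple parts. Candès et al. [1] showed that a low-rank part and a sparse part can be separated by convex optimization. Wright et al. [2] extended the method to $\tau$ components $x=[X_1,\dots,X_\tau]$, observed through a subspace $Q\subseteq\mathbb R^{m\times n}$:

$$
\text{minimize }\ \|x\|_\diamond:=\sum_{i=1}^\tau\lambda_i\|X_i\|_{(i)}\qquad\text{subject to }\ \mathcal Ax:=\mathcal P_Q\sum_{i=1}^\tau X_i=M_0. \tag{1}
$$

Here $\lambda_i>0$, and $M_0=\mathcal Ax_0$ for the target $x_0=[X_{i,0}]$.

With noise, one observes $M=M_0+Z$, where $Z\in Q$ and $\|Z\|_F\le\delta$. The usual estimator is

$$
\text{minimize }\ \|x\|_\diamond\qquad\text{subject to }\ \|\mathcal Ax-M\|_F\le\delta. \tag{2}
$$

We call an estimator *stable* at $x_0$ if its error is at most $C\delta$, with $C$ independent of $\delta$ and $Z$. Zhou et al. [3] proved that (2) is stable for low-rank plus sparse matrices. You and Wan [4] treated $\tau$ decomposable norms, assuming a dual certificate and pairwise incoherent model subspaces. The theorem of Fadili et al. [5] shows, for the Lagrangian form of (2), that injectivity of $\mathcal A$ on the product of these subspaces can replace incoherence.

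Injectivity is a real restriction. For example, Outlier Pursuit [6] separates a low-rank matrix from a column-sparse one, and its two model subspaces intersect whenever both components are nonzero. Without injectivity, the general bounds based on strict complementarity or quadratic growth have order $\sqrt\delta$ [7–9]. For the $\ell_1$ norm, exact recovery implies stability [10]. Nghia, Pham and Vo [11] showed that this implication fails for nonpolyhedral norms, and characterized stability of the Lagrangian program by a tangent cone condition.

These results concern the unmodified objective. In this paper we show that the linear rate can be restored where that objective loses it. Under a strict certificate, one smoothed convex program suffices. With a more elaborate estimator, exact recovery alone suffices.

Section 2 fixes notation and states the results, and Section 3 contains three lemmas. Sections 4 and 5 prove the two theorems. Section 6 gives the counterexamples, and Section 7 concludes.

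## 2. Notations and Main Results

### 2.1. Notations

We write $\|X\|$, $\|X\|_F$ and $\|X\|_*$ for the operator, Frobenius and nuclear norms, and $\sigma_j(X)$ for the singular values in decreasing order. The dual of $\|\cdot\|_{(i)}$ is $\|\cdot\|_{(i)}^*$. A norm *majorizes* the Frobenius norm if it is at least $\|\cdot\|_F$ everywhere. Tuples carry the Euclidean norm $\|x\|_2^2=\sum_i\|X_i\|_F^2$, and all distances are Euclidean.

**Definition 1 (Decomposable Norms [2]).** The norm $\|\cdot\|_{(i)}$ is decomposable at $X_{i,0}$ if, for some subspace $T_i$ and some $E_i\in T_i$,

$$
\partial\|\cdot\|_{(i)}(X_{i,0})=\{Y:\ \mathcal P_{T_i}Y=E_i,\ \|\mathcal P_{T_i^\perp}Y\|_{(i)}^*\le1\},
$$

and $\mathcal P_{T_i^\perp}$ is nonexpansive in the dual norm.

All subgradients have the same inner product with $X_{i,0}$, so $X_{i,0}\in T_i$. Put

$$
T=T_1\times\dots\times T_\tau,\qquad N=T\cap\ker\mathcal A .
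$$

The injectivity hypothesis of earlier work is $N=\{0\}$.

**Definition 2 (Strict Certificate).** A matrix $\Lambda\in Q$ is a strict certificate for $x_0$ if, for some $\beta\in[1/2,1)$ and all $i$,

$$
\mathcal P_{T_i}\Lambda=\lambda_iE_i,\qquad\|\mathcal P_{T_i^\perp}\Lambda\|_{(i)}^*\le\beta\lambda_i .
$$

In this case $[\Lambda,\dots,\Lambda]$ is a subgradient of $\|\cdot\|_\diamond$ at $x_0$ orthogonal to $\ker\mathcal A$, so $x_0$ solves (1).

**Definition 3 (Block Nuclear Norms).** A block nuclear norm has the form $\sum_b\|X^b\|_*$, where $X\mapsto(X^b)_b$ is a linear isometry onto a direct sum of matrix spaces.

Examples are the nuclear norm, the $\ell_1$ norm in any orthonormal basis, the group $\ell_{1,2}$ norm, and the nuclear norm of a tensor unfolding. We write each block in the singular bases of the corresponding block of the target:

$$
X_0^b=\begin{pmatrix}\Sigma^b&0\\0&0\end{pmatrix},\qquad X^b=\begin{pmatrix}X^b_{11}&X^b_{12}\\X^b_{21}&X^b_{22}\end{pmatrix}. \tag{3}
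$$

Here $\Sigma^b$ is positive diagonal of order $r_b\ge0$. A block nuclear norm majorizes the Frobenius norm and has dual norm $\max_b\|X^b\|$. It is decomposable, with $T^b=\{X^b:X^b_{22}=0\}$ and $E^b=\operatorname{diag}(I_{r_b},0)$.

Fix a set $\mathcal I$ of indices whose norms are block nuclear. Define

$$
\phi(X)=\sum_j\Big(\sqrt{\sigma_j(X)^2+\delta^2}-\delta\Big),\qquad
\Phi(x)=\sum_b\lambda_b\,\phi(X^b)+\sum_{i\notin\mathcal I}\lambda_i\|X_i\|_{(i)} .
$$

From now on, $b$ runs over the blocks of all components $i\in\mathcal I$, and $\lambda_b$ is the weight of the component containing $b$. Our first estimator is

$$
\text{minimize }\ \Phi(x)\qquad\text{subject to }\ \|\mathcal Ax-M\|_F\le\delta. \tag{4}
$$

Up to an additive constant, $\phi(X)$ is the nuclear norm of $X$ stacked on $\delta I$. Thus (4) is convex and has no new parameter. For $\mathcal I=\emptyset$ it is (2).

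Finally, let $F\subseteq T$ be the subspace of tuples whose blocks have the form $\operatorname{diag}(X^b_{11},0)$ with $X^b_{11}$ symmetric. Let $F^+\subseteq F$ be the cone on which all $X_{11}^b\succeq0$. In both sets, a component $i\notin\mathcal I$ ranges over $T_i$. Note that $x_0\in F^+$.

### 2.2. Main Results

The result we improve is the following.

**Lemma 1 ([4, Theorem 1]).** *Let $Q=\mathbb R^{m\times n}$, and let each norm be decomposable at $X_{i,0}$ and majorize the Frobenius norm. Suppose that*

$$
\omega:=(\tau-1)\max_{i\ne j}\|\mathcal P_{T_i}\mathcal P_{T_j}\|<1 .
$$

*Suppose also that some $\hat\Lambda$ satisfies $\|\mathcal P_{T_i}\hat\Lambda-\lambda_iE_i\|_F\le\alpha$ and $\|\mathcal P_{T_i^\perp}\hat\Lambda\|^*_{(i)}<\lambda_i\beta_0$ for all $i$, where*

$$
\beta_0+\frac{\alpha\sqrt\tau}{\lambda_{\min}\sqrt{1-\omega}}\le1 .
$$

*Then (2) is stable at $x_0$.*

To state our constants, let $\eta$ be the minimum of $1$ and the nonzero singular values of $\mathcal A|_T$ and $\mathcal A|_F$. It is positive by definition. Let $\sigma$ be the smallest diagonal entry of the matrices $\Sigma^b$; it is used only when $N\neq\{0\}$. Given a strict certificate, set

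$$
\rho=\frac{\|\Lambda\|_F}{\lambda_{\min}},\quad
K=1+\frac{2(\rho+|\mathcal I|\rho^2)}{1-\beta},\quad
\gamma=\frac{2\sqrt\tau}{\eta},\quad
\ell=\frac{\lambda_{\max}}{\lambda_{\min}},\quad
\chi=\frac{\|x_0\|_\diamond}{\lambda_{\min}\sigma}.
$$

**Theorem 1.** *Let each norm be decomposable at $X_{i,0}$ and majorize the Frobenius norm. Suppose that every tuple in $N$ vanishes outside $\mathcal I$, which is automatic if $\mathcal I=\{1,\dots,\tau\}$. If $x_0$ has a strict certificate, then for all $\delta>0$ and $\|Z\|_F\le\delta$, every solution $\hat x$ of (4) satisfies the following.*

*(a) If $N=\{0\}$, then $\|\hat x-x_0\|_2\le2\gamma K\delta$.*

*(b) If $N\ne\{0\}$ and $x_0$ is the only solution of (1), then*

$$
\|\hat x-x_0\|_2\le C_1\delta,\qquad C_1=13\sqrt{\ell\chi}\,\gamma^2K^2 .
$$

*(c) If (1) has several solutions, then $\hat x$ is within $6\chi C_1\delta$ of one of them.*

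*Conversely, if $\mathcal I=\{1,\dots,\tau\}$ and (4) is stable at $x_0$, then $x_0$ has a strict certificate.*

Part (a) contains Lemma 1 (see Remark 1) and is of the same type as [5]. The new content is (b), (c) and the converse. When all norms are block nuclear, we may smooth all of them, and then no condition on the subspaces remains.

The function $\phi$ is familiar from reweighted least squares [12], and the bias of nuclear norm smoothing along matrix lines is studied in [13]. Our use of smoothing is suggested by interior point theory, in which barrier paths converge at a linear rate under strict complementarity [14,15]. The proof does not use those results.

The second estimator needs no certificate. For $0<t\le1$, let

$$
x(t,M)=\arg\min_x\ \|x\|_\diamond+\frac t2\|x\|_2^2+\frac1{2t^2}\|\mathcal Ax-M\|_F^2 . \tag{5}
$$

List the monomials in two variables $(t,z)$ as $\pi_1=1,\pi_2,\dots$, in order of nondecreasing total degree. Put $J=\max\{1,\lceil\log_2(1/\delta)\rceil\}$, and compute $x(1/j,M)$ for $j=1,\dots,J$. Each scalar coordinate, with values $\hat\xi_1,\dots,\hat\xi_J$, is then extrapolated to $t=0$ as follows.

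1. Form the vectors $\hat v_k=\big(2^{-j}\pi_k(1/j,\hat\xi_j)\big)_{j\le J}$. Find the first $k\ge2$ for which $\hat v_k$ is within $\sqrt\delta$ of the span of its predecessors. Necessarily $k\le J+1$.
2. Write the projection of $\hat v_k$ onto that span as $\sum_{l<k}\hat c_l\hat v_l$. Set $\hat p(z)=\pi_k(0,z)-\sum_{l<k}\hat c_l\pi_l(0,z)$.
3. Take a complex root of $\hat p$ nearest to $\hat\xi_J$. Average all roots within $1/J$ of it, with multiplicity, and output the real part. If $\hat p$ is constant, or this output differs from $\hat\xi_J$ by more than $1$, output $\hat\xi_J$ instead.

Call the resulting tuple $\tilde x(M,\delta)$.

**Theorem 2.** *Let the norms be semialgebraic, and let $Q$ and $M_0\in Q$ be arbitrary. Let $x^\dagger$ be the solution of (1) of least Euclidean norm. There is a constant $C$, depending only on problem (1), such that*

$$
\|\tilde x(M_0+Z,\delta)-x^\dagger\|_2\le C\delta\qquad\text{for all }\delta>0\text{ and }Z\in Q\text{ with }\|Z\|_F\le\delta .
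$$

*In particular, $\tilde x$ is stable at every $x_0$ that (1) recovers exactly.*

Semialgebraic norms include the block nuclear, polyhedral, spectral and tensor nuclear norms, and the $\ell_p$ and Schatten norms with rational $p$. The constant in Theorem 2 is not explicit and may be very large, and we do not claim that this estimator is practical.

The estimator combines three known devices: extrapolation of a path to a singular endpoint [16], approximate vanishing polynomials [17], and the good conditioning of the mean of a cluster of roots [18].

The next result explains the form of both theorems.

**Proposition 1.** *(a) Let $n\ge1024$, $Q=\mathbb R^{n\times n}$ and $\|[L,S]\|_\diamond=\|L\|_*+n^{-1/2}\|S\|_1$. There is a unique solution $x_0=[L_0,S_0]$ of (1), having a strict certificate, with the following property. For every $0<\delta\le1/2$, and every radius $\varrho\ge0$ used in (2) in place of $\delta$, some noise with $\|Z\|_F\le\delta$ gives every minimizer an error of at least $\sqrt{\delta/2}$. Here $L_0$ has rank one and $S_0$ has at most $n^2/25$ nonzero entries.*

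*(b) There are an everywhere decomposable norm on $\mathbb R^3$ and a subspace $Q$ for which no estimator is stable at all unique solutions of (1) that have a strict certificate.*

## 3. Main Lemmas

The first two lemmas concern one block, written as in (3), and we omit the index $b$. For $\|G\|\le1$, define

$$
\psi(G)=\delta\operatorname{tr}\big(I-(I-G^TG)^{1/2}\big),\qquad\text{so that}\quad0\le\psi(G)\le\delta\|G\|_F^2 .
$$

Von Neumann's trace inequality and the scalar bound $ga+\delta\sqrt{1-g^2}\le\sqrt{a^2+\delta^2}$ give

$$
\langle G,X\rangle\le\sum_j\sigma_j(G)\sigma_j(X)\le\phi(X)+\psi(G). \tag{6}
$$

Equality holds throughout for $G=\nabla\phi(X)=X(X^TX+\delta^2I)^{-1/2}$. We will bound the quantity

$$
\Gamma(X)=\phi(X)+r\delta-\operatorname{tr}X_{11}-\phi(X_{22})
$$

from both sides. The lower bound is where smoothing is essential.

**Lemma 2.** *Let $\kappa=1-\|X_{22}\|/\sqrt{\|X_{22}\|^2+\delta^2}$. Then $\Gamma(X)\ge0$, and*

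$$
\kappa\operatorname{dist}(\mathcal P_TX,F^+)^2\le4\|X\|\,\Gamma(X).
$$

**Proof.** Put $W=\nabla\phi(X_{22})$ and $G=\operatorname{diag}(I_r,W)$. Then

$$
\|W\|=1-\kappa,\qquad\psi(G)=r\delta+\psi(W),\qquad\phi(X_{22})=\langle W,X_{22}\rangle-\psi(W).
$$

Hence (6) gives $\Gamma(X)\ge\sum_j\sigma_j(G)\sigma_j(X)-\langle G,X\rangle$.

The singular values of $G-\kappa E=\operatorname{diag}((1-\kappa)I_r,W)$ are those of $G$, with the first $r$ reduced by $\kappa$. Applying von Neumann's inequality to $G-\kappa E$, we obtain

$$
\Gamma(X)\ge\kappa\,\Theta,\qquad\Theta:=\sum_{j\le r}\sigma_j(X)-\operatorname{tr}X_{11}\ge0 .
$$

Let $Y$ consist of the first $r$ columns of $X$. Write $Y=OP$ with $O^TO=I_r$ and $P\succeq0$, and let $U=\binom{I_r}{0}$. Then

$$
\|X_{11}-P\|_F^2+\|X_{21}\|_F^2=\|(O-U)P\|_F^2\le\|P\|\,\|(O-U)P^{1/2}\|_F^2=2\|P\|\big(\|Y\|_*-\operatorname{tr}X_{11}\big).
$$

The right side is at most $2\|X\|\Theta$. The same argument for $X^T$ gives $\|X_{12}\|_F^2\le2\|X\|\Theta$. Add the two bounds, and note that $\operatorname{diag}(P,0)\in F^+$. $\square$

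The upper bound involves only the part of the gradient that lies in $T$.

**Lemma 3.** *Suppose $\Sigma\succeq\sigma I$ with $\sigma>0$, and put $D=\mathcal P_T\nabla\phi(X)-E$. Then*

$$
\Gamma(X)\le\langle D,X-X_0\rangle-\frac\sigma8\|D\|_F^2+\frac{r\delta^2}\sigma .
$$

**Proof.** Let $G=\nabla\phi(X)$, $g=r-\operatorname{tr}G_{11}\ge0$ and $B=I-G^TG\succeq0$. Use the equality case of (6) for $(G,X)$ and the inequality for $(G_{22},X_{22})$. This gives

$$
\Gamma(X)\le\langle D,X\rangle+\delta\big(\operatorname{tr}B^{1/2}-\operatorname{tr}(I-G_{22}^TG_{22})^{1/2}\big).
$$

The triangle inequality for the nuclear norm, applied to the two column blocks of $B^{1/2}$, shows that

$$
\operatorname{tr}B^{1/2}\le\operatorname{tr}(B_{11})^{1/2}+\operatorname{tr}(B_{22})^{1/2}.
$$

Moreover, $B_{22}\preceq I-G_{22}^TG_{22}$ and $\operatorname{tr}B_{11}\le r-\|G_{11}\|_F^2\le2g$. Therefore

$$
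\Gamma(X)\le\langle D,X\rangle+\delta\sqrt{2rg}\le\langle D,X\rangle+\frac{\sigma g}2+\frac{r\delta^2}\sigma .
$$

Next, $\langle D,X_0\rangle=-\sum_{j\le r}\Sigma_{jj}(1-G_{jj})\le-\sigma g$. Finally, the columns of $G$ have length at most one, so $\|G_{11}-I\|_F^2+\|G_{21}\|_F^2\le2g$. The rows give the same bound with $G_{12}$. Thus $\|D\|_F^2\le4g$, and the lemma follows. $\square$

The last lemma describes the path (5).

**Lemma 4.** *Under the hypotheses of Theorem 2:*

*(i) $\|x(t,M)-x(t,M_0)\|_2\le t^{-3/2}\|M-M_0\|_F$.*

*(ii) The path $x(t,M_0)$ is bounded on $(0,1]$ and tends to $x^\dagger$ as $t\to0$.*

*(iii) Each coordinate $\xi(t)$ of $x(t,M_0)$ satisfies $P(t,\xi(t))=0$ on $(0,1]$ for some nonzero real polynomial $P$.*

**Proof.** (i) Let $d=x(t,M)-x(t,M_0)$. The two optimality conditions and the monotonicity of the subdifferential give

$$
t^3\|d\|_2^2+\|\mathcal Ad\|_F^2\le\langle\mathcal Ad,M-M_0\rangle\le\|\mathcal Ad\|_F^2+\tfrac14\|M-M_0\|_F^2 .
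$$

(ii) Write $x_t=x(t,M_0)$ and $R_t=\mathcal Ax_t-M_0$. Comparison with $x^\dagger$ gives

$$
\|x_t\|_\diamond+\frac t2\|x_t\|_2^2+\frac{\|R_t\|_F^2}{2t^2}\le\|x^\dagger\|_\diamond+\frac t2\|x^\dagger\|_2^2 .
$$

So every limit point as $t\to0$ solves (1). If $Y$ is a Lagrange multiplier of (1), then $\|x_t\|_\diamond\ge\|x^\dagger\|_\diamond+\langle Y,R_t\rangle$. Substituting this and completing the square yields $\|x_t\|_2^2\le\|x^\dagger\|_2^2+t\|Y\|_F^2$. Hence the path is bounded, and its only limit point is $x^\dagger$.

(iii) The graph of $\xi$ is defined by a first-order formula in semialgebraic functions, so it is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic subset of the plane with empty interior lies in the zero set of a nonzero polynomial. See [19, Chapter 2] for both facts. $\square$

## 4. Proof of Theorem 1

Rescale the weights and $\Lambda$ so that $\lambda_{\min}=1$. If $f=\sqrt{a^2+\delta^2}-\delta$, then $a^2=f^2+2\delta f$. Together with majorization of the Frobenius norm, this shows that every tuple satisfies

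$$
\|x\|_2^2+\delta^2\le(\Phi(x)+\delta)^2,\qquad\Phi(x)\le\|x\|_\diamond . \tag{7}
$$

Write $h=[H_i]=\hat x-x_0$. Since $x_0$ is feasible for (4), we have $\Phi(\hat x)\le\Phi(x_0)$ and $\|\mathcal Ah\|_F\le2\delta$.

For $V\in\{T,F\}$, the bound $\|\mathcal A\|\le\sqrt\tau$ gives $\|\mathcal A\mathcal P_Vh\|_F\le2\delta+\sqrt\tau\operatorname{dist}(h,V)$. By the definition of $\eta$, the tuple $\mathcal P_Vh$ is within $\|\mathcal A\mathcal P_Vh\|_F/\eta$ of $V\cap\ker\mathcal A$. Therefore

$$
\operatorname{dist}(h,V\cap\ker\mathcal A)\le\gamma\big(\operatorname{dist}(h,V)+\delta\big). \tag{8}
$$

**A. Estimate the error outside $T$.** For $i\notin\mathcal I$, choose $Y$ with $\|Y\|^*_{(i)}\le1$ and $\langle Y,\mathcal P_{T_i^\perp}H_i\rangle=\|\mathcal P_{T_i^\perp}H_i\|_{(i)}$. The subgradient $E_i+\mathcal P_{T_i^\perp}Y$ gives

$$
\|\hat X_i\|_{(i)}-\|X_{i,0}\|_{(i)}\ge\langle\Lambda/\lambda_i,H_i\rangle+(1-\beta)\|\mathcal P_{T_i^\perp}H_i\|_{(i)} .
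$$

For a block $b$, write $\Lambda^b/\lambda_b=\operatorname{diag}(I,W)$, where $\|W\|\le\beta$. From $\Gamma(\hat X^b)\ge0$ and $\phi(X_0^b)\le\operatorname{tr}\Sigma^b$ we get

$$
\phi(\hat X^b)-\phi(X_0^b)\ge\operatorname{tr}H^b_{11}+\phi(H^b_{22})-r_b\delta .
$$

Inequality (6) for $W/\beta$ gives $\langle W,H_{22}^b\rangle\le\beta\phi(H^b_{22})+2\delta\|W\|_F^2$. Hence

$$
\phi(\hat X^b)-\phi(X_0^b)\ge\langle\Lambda^b/\lambda_b,H^b\rangle+(1-\beta)\phi(H^b_{22})-2\delta\|\Lambda^b/\lambda_b\|_F^2 .
$$

Summing over blocks and components, with their weights, yields

$$
0\ge\langle\Lambda,\mathcal Ah\rangle+(1-\beta)\Phi(\mathcal P_{T^\perp}h)-2|\mathcal I|\rho^2\delta .
$$

Thus $\Phi(\mathcal P_{T^\perp}h)\le(K-1)\delta$, and (7) gives

$$
\|\mathcal P_{T^\perp}h\|_2^2+\delta^2\le K^2\delta^2 . \tag{9}
$$

By (8), we can write

$$
h=u+e,\qquad u\in N,\qquad\|e\|_2\le2\gamma K\delta . \tag{10}
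$$

This proves (a).

**B. Estimate the distance to $F^+$.** Assume now that $N\ne\{0\}$. Then some $r_b$ is positive, so $\sigma$ is defined and $\chi\ge1$. Put $R=\|x_0\|_\diamond$. By (7), $\|\hat x\|_2\le R+\delta$ and $\|h\|_2\le2R+\delta$. If $\delta>R$, then $\|h\|_2\le3\delta$, and (b) and (c) hold. So assume $\delta\le R$.

The whole line $\hat x+\mathbb Ru$ is feasible for (4). Only components in $\mathcal I$ vary along it, so $\Phi$ is differentiable on this line. Optimality gives

$$
\sum_b\lambda_b\langle\nabla\phi(\hat X^b),u^b\rangle=0 .
$$

The certificate gives $\sum_b\lambda_b\langle E^b,u^b\rangle=\langle\Lambda,\mathcal Au\rangle=0$. Since $u^b\in T^b$, the matrices $D^b$ of Lemma 3, evaluated at $\hat X^b$, therefore satisfy

$$
\sum_b\lambda_b\langle D^b,u^b\rangle=0 .
$$

Thus the uncontrolled part $u$ of the error cancels when Lemma 3 is summed over the blocks:

$$
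\sum_b\lambda_b\Gamma(\hat X^b)\le\sum_b\lambda_b\Big(\langle D^b,e^b\rangle-\frac\sigma8\|D^b\|_F^2+\frac{r_b\delta^2}\sigma\Big)\le\frac{2\ell\|e\|_2^2+\delta^2\sum_b\lambda_br_b}{\sigma}.
$$

Here $\sum_b\lambda_br_b\le|\mathcal I|\rho^2\le K$. Using (10) and $\Gamma\ge0$, we obtain

$$
\sum_b\Gamma(\hat X^b)\le9\ell\gamma^2K^2\delta^2/\sigma .
$$

Now apply Lemma 2. Each block has $\|\hat X^b\|\le2R$, and (9) gives

$$
\kappa\ge\frac{\delta^2}{2(\|\hat X^b_{22}\|^2+\delta^2)}\ge\frac1{2K^2}.
$$

It follows that $\operatorname{dist}(\mathcal P_T\hat x,F^+)^2\le144\,\ell\chi\gamma^2K^4\delta^2$. Put $d=\operatorname{dist}(\hat x,F^+)$. By (9) and $\gamma\ge2$,

$$
d+\delta\le\big(12\sqrt{\ell\chi}\,\gamma K^2+K+1\big)\delta\le C_1\delta/\gamma . \tag{11}
$$

**C. Estimate the distance to the solution set.** Let $v$ be the orthogonal projection of $h$ onto $F\cap\ker\mathcal A$. Then $\|v\|_2\le3R$. Since $\operatorname{dist}(h,F)\le d$, (8) and (11) give

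$$
\|h-v\|_2\le C_1\delta,\qquad\operatorname{dist}(x_0+v,F^+)\le\varepsilon:=\tfrac32C_1\delta .
$$

In particular, $\Sigma^b+v^b_{11}\succeq-\varepsilon I$ for all $b$. Put $\theta=\varepsilon/(\sigma+\varepsilon)<1$. Then

$$
\Sigma^b+(1-\theta)v_{11}^b\succeq\big(\theta\sigma-(1-\theta)\varepsilon\big)I=0,
$$

so $x_1=x_0+(1-\theta)v$ lies in $F^+$. The tuple $v$ belongs to $N$ and vanishes outside $\mathcal I$. Hence $\mathcal Ax_1=M_0$ and

$$
\|x_1\|_\diamond-\|x_0\|_\diamond=(1-\theta)\sum_b\lambda_b\operatorname{tr}v^b_{11}=(1-\theta)\langle\Lambda,\mathcal Av\rangle=0 .
$$

So $x_1$ solves (1). If the solution is unique, then $v=0$, which proves (b). In general,

$$
\|\hat x-x_1\|_2\le C_1\delta+3R\varepsilon/\sigma\le6\chi C_1\delta .
$$

Finally, several solutions can exist only if $N\neq\{0\}$. Indeed, the first inequality of step A holds for every decomposable norm, and it shows that any solution of (1) lies in $x_0+N$. This proves (c).

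**D. The converse.** Take $Z=0$, and suppose that solutions of (4) satisfy $\|\hat x-x_0\|_2\le C\delta$ as $\delta\to0$. The gradient $\nabla\Phi(\hat x)$ is orthogonal to $\ker\mathcal A$, so it equals $[\Lambda_\delta,\dots,\Lambda_\delta]$ for some $\Lambda_\delta\in Q$.

Let $G^b_\delta=\Lambda^b_\delta/\lambda_b=\nabla\phi(\hat X^b)$. Weyl's inequality gives $\sigma_{r_b+1}(\hat X^b)\le C\delta$. Therefore

$$
\|G_\delta^b\|\le1,\qquad\langle G_\delta^b,\hat X^b\rangle\ge\phi(\hat X^b)\to\|X_0^b\|_*,\qquad\sigma_{r_b+1}(G^b_\delta)\le\frac C{\sqrt{C^2+1}} .
$$

Let $\Lambda$ be a limit point of $\Lambda_\delta$. By the first two relations, $\Lambda^b/\lambda_b$ is a subgradient of the nuclear norm at $X_0^b$, so it has the form $\operatorname{diag}(I,W)$ with $\|W\|\le1$. By the third, $\|W\|\le C/\sqrt{C^2+1}<1$. Thus $\Lambda$ is a strict certificate. $\square$

**Remark 1.** Theorem 1 contains Lemma 1. Under the hypotheses of that lemma, expanding the square gives $\|\mathcal Au\|_F^2\ge(1-\omega)\|u\|_2^2$ for $u\in T$. So $N=\{0\}$, and the equations $\mathcal P_{T_i}\Delta=\lambda_iE_i-\mathcal P_{T_i}\hat\Lambda$ have a solution with $\|\Delta\|_F\le\alpha\sqrt{\tau/(1-\omega)}$, as in [2]. Since $\|\cdot\|^*_{(i)}\le\|\cdot\|_F$, the matrix $\hat\Lambda+\Delta$ is a strict certificate. Now take $\mathcal I=\emptyset$.

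**Remark 2.** In Outlier Pursuit, $ae_j^T\in T_1\cap T_2$ whenever $a$ lies in the column space of the low-rank part and $j$ is an outlier column. Lemma 1 therefore never applies when both parts are nonzero. The recovery proof in [6] constructs a strict certificate, which is all that Theorem 1 needs.

## 5. Proof of Theorem 2

Fix one coordinate. Let $\xi_j$ be its value in $x(1/j,M_0)$, and let $\xi^\dagger$ be its value in $x^\dagger$. All $O(\cdot)$ bounds below refer to $\delta\to0$ and are uniform in $Z$.

**A. The noiseless polynomial.** By Lemma 4(ii), the infinite sequences

$$
v_k=\big(2^{-j}\pi_k(1/j,\xi_j)\big)_{j\ge1}
$$

are square summable. By Lemma 4(iii), they are linearly dependent. Let $k_*\ge2$ be the first index with a relation $v_{k_*}=\sum_{l<k_*}c_lv_l$. Then $P=\pi_{k_*}-\sum_{l<k_*}c_l\pi_l$ vanishes at every point $(1/j,\xi_j)$.

The polynomial $P$ is not divisible by $t$. Otherwise $P/t$ would vanish at the same points and have smaller total degree, contradicting the independence of $v_1,\dots,v_{k_*-1}$. Thus $p(z)=P(0,z)$ is not identically zero. Letting $j\to\infty$ gives $p(\xi^\dagger)=0$.

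**B. Estimate its coefficients.** Lemma 4(i) gives $|\hat\xi_j-\xi_j|\le j^{3/2}\delta$. So the $\hat\xi_j$ with $j\le J$ are uniformly bounded, and $\hat\xi_J\to\xi^\dagger$ uniformly in $Z$. Extend $\hat v_k$ by zeros. Each $\pi_k$ is Lipschitz on bounded sets and $2^{-J}\le\delta$, so

$$
\|\hat v_k-v_k\|_2=O(\delta)\qquad\text{for }k\le k_* .
$$

For small $\delta$, the matrix $\hat V$ with columns $\hat v_1,\dots,\hat v_{k_*-1}$ therefore has smallest singular value bounded away from zero. Also $\hat v_{k_*}-\hat Vc=O(\delta)$. Hence the test with threshold $\sqrt\delta$ stops exactly at $k=k_*$.

The vector $\hat V(\hat c-c)$ is the projection of $\hat v_{k_*}-\hat Vc$ onto the range of $\hat V$, so $\hat c-c=O(\delta)$. Thus $\hat p-p$ has bounded degree and coefficients of size $O(\delta)$.

**C. Estimate the root.** Let $\nu$ be the multiplicity of $\xi^\dagger$ as a root of $p$. Fix a closed disc $\mathbb D$ centered at $\xi^\dagger$ that contains no other root of $p$. On this disc, $|p(z)|\ge c_0|z-\xi^\dagger|^\nu$ for some $c_0>0$.

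For small $\delta$, Rouché's theorem shows that $\hat p$ has exactly $\nu$ roots in $\mathbb D$. By the lower bound on $|p|$, each is within $O(\delta^{1/\nu})$ of $\xi^\dagger$. Since $\hat\xi_J\to\xi^\dagger$, $1/J\to0$ and $J\delta^{1/\nu}\to0$, these are exactly the roots averaged in step 3. By the residue theorem, their mean differs from $\xi^\dagger$ by

$$
\frac1{2\pi\mathrm i\,\nu}\oint_{\partial\mathbb D}z\Big(\frac{\hat p'(z)}{\hat p(z)}-\frac{p'(z)}{p(z)}\Big)\,dz=O(\delta).
$$

In particular, the fallback in step 3 is not used. This proves the bound for all $\delta$ below some $\delta_0>0$.

For $\delta\ge\delta_0$, the number $J$ is bounded and the output is within $1$ of $\hat\xi_J$. The error is then at most $1+\sup_j|\xi_j-\xi^\dagger|+J^{3/2}\delta$, which is again at most a constant times $\delta$. There are finitely many coordinates, so the theorem follows. $\square$

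## 6. Counterexamples

This section proves Proposition 1.

**A. No radius makes (2) stable.** Let $\lambda=n^{-1/2}$, and let $k$ be the power of two in $[n/16,n/8)$. Let $B$ be the Kronecker product of the Sylvester–Hadamard matrix of order $k/2$ with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Then $B$ is a symmetric $k\times k$ sign matrix with zero row sums, and $\|B\|=\sqrt{2k}$. Consequently $\lambda k\ge2$ and $2\lambda\|B\|<1$.

Let $u$ and $v$ be the normalized indicators of the first $k$ and the next $k$ coordinates. For $0<\theta\le1$, define the $n\times n$ matrices

$$
Y_\theta=\begin{pmatrix}0&\lambda B&0\\\lambda B&(\lambda-\theta/k)B&0\\0&0&0\end{pmatrix},\qquad\Lambda_\theta=uu^T+\theta vv^T+Y_\theta .
$$

The symmetric matrix $Y_\theta$ annihilates $u$, $v$ and $e_n$, and $\|Y_\theta\|<1$.

Let $A$ be the indicator matrix of the positions in block $(2,2)$ where $B=1$. Let $\Omega$ consist of these positions together with blocks $(1,2)$ and $(2,1)$. Then $|\Omega|=5k^2/2<n^2/25$. On $\Omega$, the entries of $\Lambda_\theta$ equal $\pm\lambda$ and do not depend on $\theta$. Elsewhere they equal $1/k$, $-\lambda+2\theta/k$ or $0$, all of modulus less than $\lambda$.

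Set $L_0=uu^T$ and $S_0=\lambda^{-1}\mathcal P_\Omega\Lambda_1$. Then $\Lambda_{1/2}$ is a strict certificate. It forces every solution of (1) to have $L$ proportional to $uu^T$ and $S$ supported on $\Omega$. The $(1,1)$ entry fixes the factor, so the solution is unique. With $c=\lambda-2/k\ge0$, we also have

$$
\Lambda_1=uu^T+\lambda S_0-c\,(k\,vv^T-A). \tag{12}
$$

Put $s=\varrho/\|\Lambda_1\|_F$. Suppose first that $s>1/2$, so that $\varrho>1/\sqrt2$, and take $Z=0$. A minimizer either is zero or makes the constraint active. Its error is therefore at least $\min\{1,\varrho/\sqrt2\}\ge1/2\ge\sqrt{\delta/2}$.

Now suppose that $s\le1/2$. Define

$$
t=\sqrt{\frac{sck+\delta/2}{1-s}},\qquad S=(1-s\lambda)S_0-scA-(1-s)t\,(uv^T+vu^T).
$$

Since $sc\le s\lambda\le1/64$ and $t/k\le1/8$, the matrix $S$ has the same signs as $S_0$. For small $\epsilon>0$, put

$$
w=u+tv+\epsilon e_n,\qquad a_1=e_n-\epsilon u,\qquad a_2=e_n-\frac\epsilon tv,\qquad\theta=1-\frac{\epsilon^2}{2t^2},
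$$

$$
L=(1-s)ww^T,\qquad\Lambda=uu^T+vv^T+e_ne_n^T-\tfrac12\big(a_1a_1^T+a_2a_2^T\big)+Y_\theta .
$$

The vectors $a_1,a_2$ are independent and orthogonal to $w$, and $\Lambda\to\Lambda_1$ as $\epsilon\to0$. So $\Lambda w=w$, and for small $\epsilon$ all other eigenvalues of $\Lambda$ lie in $(-1,1)$. Also $\Lambda=\Lambda_\theta$ on $\Omega$, and the remaining entries have modulus less than $\lambda$. Hence $\Lambda$ is a strict certificate for $[L,S]$.

Take $M=L+S+\varrho\Lambda/\|\Lambda\|_F$. By (12), $M\to L_0+S_0+\frac\delta2vv^T$ as $\epsilon\to0$, so the noise has norm at most $\delta$ for small $\epsilon$. Every feasible pair $[L',S']$ satisfies

$$
\|L'\|_*+\lambda\|S'\|_1\ge\langle\Lambda,L'+S'\rangle\ge\langle\Lambda,M\rangle-\varrho\|\Lambda\|_F=\|L\|_*+\lambda\|S\|_1 .
$$

Equality requires that $L'+S'=L+S$, that $L'$ be proportional to $ww^T$, and that $S'$ be supported on $\Omega$. The $(1,1)$ entry then shows that $[L,S]$ is the only minimizer. Finally,

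$$
\|L-L_0\|_F\ge\sqrt2\,(1-s)t\ge\sqrt{\delta/2}.
$$

This proves (a). On the same instance, (4) with $\mathcal I=\{1,2\}$ has error $O(\delta)$ by Theorem 1(b).

**B. Decomposability alone is not enough.** Take $\tau=1$ and $Q=\mathbb R^2\times\{0\}$. The Weierstrass function $f(\theta)=\sum_{j\ge1}2^{-j}\cos(13^j\theta)$ is continuous and nowhere differentiable, and $f(\theta+\pi)=-f(\theta)$. Let $\mathcal K$ be the Minkowski sum of the Euclidean unit ball and the convex hull of the curve $(\cos\theta,\sin\theta,f(\theta))$.

The body $\mathcal K$ is symmetric and has a unique supporting plane at each boundary point. Its norm is therefore differentiable away from zero, and is decomposable there with $T=\mathbb R^3$. At zero it is decomposable with $T=\{0\}$. A multiple of it majorizes the Euclidean norm.

The point $x_\theta=(2\cos\theta,2\sin\theta,f(\theta))$ is the only maximizer over $\mathcal K$ of the functional $(\cos\theta,\sin\theta,0)\in Q$. So $x_\theta$ is the unique solution of (1) for the data $\mathcal P_Qx_\theta$, and a multiple of this functional is a strict certificate.

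Suppose that one estimator is stable at every $x_\theta$, with constant $C_\theta$. Let $\theta\ne\theta'$ satisfy $C_\theta,C_{\theta'}\le j$. Apply the estimator to the midpoint of their data, with $\delta=|\theta-\theta'|$. This gives

$$
|f(\theta)-f(\theta')|\le2j|\theta-\theta'| .
$$

By Baire's theorem, one of the sets $\{\theta:C_\theta\le j\}$, $j\in\mathbb N$, is dense in an interval. Then $f$ is Lipschitz on that interval, and hence differentiable somewhere. This contradiction proves (b). $\square$

## 7. Conclusions

Incoherence of the model subspaces is not needed for stable CPCP. For block nuclear norms, the smoothed program (4) is stable at a unique solution exactly when a strict certificate exists. The usual program can have error of order $\sqrt\delta$ under the same hypotheses, whatever its radius. For semialgebraic norms, extrapolation removes the certificate as well, so every exactly recoverable signal is stably recoverable by a single estimator. We leave open whether this last conclusion can be reached with constants of practical size.
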